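# Sharp Minimax Risk for Nonparametric Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

Kotelevskii et al. (2022) proved that the abstention rule of their Nonparametric Uncertainty Quantification (NUQ) method is pointwise consistent, and asked for its precise rate of convergence. This paper finds the optimal rate for their problem and, in the main regimes, the exact constant. We construct a version of NUQ whose probability of false acceptance is at most $\beta$ for every sample size and every covariate distribution. Its pointwise excess risk is asymptotically minimax over Hölder classes, including the constant, for every binary problem and for every multiclass problem with rejection cost below $1/2$. For larger costs, several labels can compete for the prediction. We determine the exact local constant when $k$ labels tie above the rejection threshold and there are at least $2k-2$ classes, and we show that the hardest tie has bounded size. In the remaining cases we give bounds on the constant.

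## 1 Introduction

A classifier used in a safety-critical task should abstain when its prediction is unreliable. This can happen because the classes overlap near the test point, or because there are too few training points there. The NUQ method of Kotelevskii et al. [1] accounts for both reasons. It estimates the label probabilities with the Nadaraya–Watson estimator and predicts only if a test of nominal level $\beta$ indicates that the Bayes risk is below the rejection cost $\lambda$.

The main theorem of [1] states that the excess risk of this rule at a fixed point tends to zero. The supplement of [1] gives an upper bound with a leading term of order $C\{h^2+(Nh^d)^{-1/2}\}$ for $C$ classes, $N$ observations and bandwidth $h$. There is no lower bound. Moreover, the level of the test rests on a normal approximation that ignores the bias. For instance, NUQ accepts whenever all labels with positive weight agree, even if there is only one such label.

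In this work, we ask how small the pointwise excess risk can be for a rule that does have level $\beta$. For a choice between two actions, the Gaussian theory of linear functionals suggests the answer. The main difficulty arises when three or more labels are nearly tied, since two-point arguments are then no longer sharp and each label has its own unknown bias.

Our **contributions** are as follows.

1. We give a version of NUQ with weights defined by a convex program. It needs no bandwidth or density estimate, and it has level $\beta$ in finite samples, even outside the support of the training data. See Section 3 and Theorem 4.1.
2. We strengthen consistency to minimax optimality with explicit constants, for every smoothness and dimension, assuming only that the covariate density is positive and continuous at the test point. See Theorem 4.2 and Corollary 4.3.
3. We solve the problem of $k$ competing labels through a Gaussian comparison inequality, which identifies the least favorable gaps and biases together. See Lemma B.1 in the Supplementary Material (SM).

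## 2 Nonparametric Classification with a Reject Option

### 2.1 Pointwise Risk and Level

We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\{1,\dots,C\}$, $i\le N$, with $\eta_c(u)=\mathbb P(Y=c\mid X=u)$. Fix a test point $x$, a cost $\lambda\in(0,1)$ and a level $\beta\in(0,1/2)$. Put
$$\theta=1-\lambda,\qquad \sigma=\sqrt{\lambda(1-\lambda)}.$$

A rule, possibly randomized, consists of a label $\hat g$ and a rejection indicator $\hat\alpha$. It pays $1$ for an error and $\lambda$ for a rejection [2]. Its expected excess risk at $x$ is
$$\mathcal E_N(\eta)=\max\{\theta,\max_c\eta_c(x)\}-\mathbb E\big[\eta_{\hat g}(x)\mathbb 1\{\hat\alpha=0\}+\theta\,\mathbb 1\{\hat\alpha=1\}\big].$$
This is the quantity shown to vanish in [1]. It does not depend on the distribution of the test covariates, so it is unaffected by covariate shift.

For $s>0$, let $\ell=\lceil s\rceil-1$ and
$$[f]_s=\sup_{u\ne v}\frac{\|D^\ell f(u)-D^\ell f(v)\|_{\rm op}}{|u-v|^{s-\ell}}.$$

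**Assumption 1.** The label distribution belongs to $\mathcal F=\{\eta:[\eta_c]_s\le L\text{ for all }c\}$, where $s,L>0$ are known.

**Assumption 2.** Near $x$, the covariate distribution $P_X$ has a density $p$ that is continuous at $x$, with $p(x)>0$.

The bounded Hessian condition of [1] corresponds to $s=2$. Our lower bounds use only $C^\infty$ functions, so they apply to that class as well. We do not need the bounds on $\nabla p$ and $\nabla^2p$ assumed there.

A rule has *level $\beta$* if $\mathbb P(\hat\alpha=0)\le\beta$ for every $\eta\in\mathcal F$ whose Bayes risk $1-\max_c\eta_c(x)$ exceeds $\lambda$. This is the null hypothesis tested in [1].

If $\lambda\ge1-1/C$, the null hypothesis is empty, and replacing a rejection by a uniformly random label never increases the risk. All these costs therefore define the same problem, namely ordinary classification. We may thus assume $\lambda\ne1-1/C$.

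### 2.2 The Constants

Let
$$r=\frac{2s}{2s+d},\qquad m=Np(x),\qquad \Gamma=(2L)^{1-r}A^{-r},$$
where
$$A=\inf\{\|f\|_2:\ f\in C_c^\infty(\mathbb R^d),\ f(0)=1,\ [f]_s\le1\}.\tag{1}$$
Lemma B.3 shows that $A>0$. For $s\le1$, the infimum is the norm of $(1-|u|^s)_+$.

Let $\varphi$, $\Phi$ and $z_\gamma$ denote the standard normal density, distribution function and $\gamma$-quantile. For independent standard normal variables $Z_1,Z_2,\dots$, define
$$G_1(t)=\Phi(z_{1-\beta}-t),\qquad G_k(t)=\mathbb P\Big(\max_{2\le c\le k}Z_c-Z_1>t\Big),\quad k\ge2.$$
Thus $G_1$ is the type II error of a one-sided test, and $G_k$ is the probability of missing the best of $k$ means when it leads all the others by $t$.

Each $G_k$ is log-concave. For $k\ge2$, this holds because the density $(k-1)\varphi\Phi^{k-2}$ is log-concave, and convolutions and tail integrals preserve log-concavity. Hence
$$v_k=\max_{t>0}t^rG_k(t)$$
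is attained at a unique point $t_k$. With $a_k=t_k(1-r)/r$, we have
$$\sup_{t\in\mathbb R}(a_k+t)G_k(t)=t_kG_k(t_k)/r.\tag{2}$$
Indeed, the function being maximized is log-concave on $t>-a_k$. Its logarithmic derivative at $t_k$ is $r/t_k+G_k'(t_k)/G_k(t_k)=0$.

## 3 Algorithmic Description of the Rule

Let $N\ge3$, $\delta=1/\log N$ and $N_0=\lfloor\delta N\rfloor$. Let $U$ be the ball of radius $\delta$ around $x$, and put
$$\kappa=\sup\{|f(u)-f(x)|:\ u\in U,\ 0\le f\le1,\ [f]_s\le L\},\qquad \rho=\kappa+\delta.$$
On the unit ball around $x$, such an $f$ is within $L$ of its Taylor polynomial. The coefficients of that polynomial are therefore bounded, and $\kappa=O(\delta^{\min(s,1)})$.

We use real weights $w=(w_i)$ indexed by those $i>N_0$ with $X_i\in U$. Their worst-case bias is the convex function
$$b(w)=\sup_{[f]_s\le L}\Big|\sum_iw_if(X_i)-f(x)\Big|.$$
It can be finite only if $\sum_iw_i=1$.

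**Algorithm 1.**

1. *Candidates.* Let $\hat\pi_c$ be the label frequencies among the pilot points, that is, those with $i\le N_0$ and $X_i\in U$. Reject if there are none. Put $\hat q=\max_c\hat\pi_c$, $S=\{c:\hat\pi_c\ge\hat q-2\rho\}$ and $j=|S|$.
2. *Mode.* If $j\ge2$ and $\hat q>\theta+2\rho$, put $y=\sqrt{\hat q}\,t_j$ (selection mode). Otherwise put $y=\sigma t_1$ (testing mode).
3. *Weights.* Let $w$ be the least-norm minimizer of
$$J_y(w)=\max\Big\{\frac{y\|w\|_2}{r},\ \frac{2b(w)}{1-r}\Big\}\quad\text{subject to}\quad\|w\|_\infty\le N^{-3r/4}.$$
Reject if the minimum is infinite. Write $\nu=\|w\|_2$ and $b=b(w)$.
4. *Prediction.* Put $\hat\eta_c=\sum_iw_i\mathbb 1\{Y_i=c\}$ and choose $\hat g\in\arg\max_{c\in S}\hat\eta_c$.
5. *Test.* Put $\omega=\kappa+\nu\sqrt{j/\beta}$ and $\xi=2\|w\|_\infty/(\sigma\nu)$. Reject if $\omega>\sigma^2/2$ or $\xi\ge\beta/j$. Otherwise put $\tau=z_{1-\beta/j+\xi}\,\nu\sqrt{\sigma^2+\omega}$, and accept if and only if
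$$(1-\hat\eta_{\hat g})+(b+\tau)\le\lambda.$$

As in NUQ, the final statistic is the sum of an aleatoric term and an epistemic term. Here the epistemic term includes the bias, and the correction for multiple testing involves only the $j$ candidates.

## 4 Minimax Optimality of Classification with a Reject Option

The first result requires no assumption on the covariates.

**Theorem 4.1.** *Under Assumption 1, for every $N\ge3$, every $P_X$ and every $x$, Algorithm 1 satisfies*
$$\mathbb P\big(\hat\alpha=0\text{ and }1-\eta_{\hat g}(x)\ge\lambda\big)\le\beta.$$
*In particular, it has level $\beta$.*

The excess risk depends on the label distribution at $x$, so we first state the risk bounds locally. For a probability vector $\pi$ and a sequence of rules, let
$$\overline{\mathcal L}(\pi)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\ m^{r/2}\sup\{\mathcal E_N(\eta):\eta\in\mathcal F,\ \|\eta(x)-\pi\|_\infty\le\varepsilon\}.$$
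Define $\underline{\mathcal L}(\pi)$ in the same way with $\liminf$. Here $C$ and $P_X$ are fixed. Put
$$T=\Gamma\sigma^rv_1,\qquad D=\frac{a_1+z_{1-\beta\theta}+2\sqrt{2\log(2/\theta)}}{\sup_t(a_1+t)G_1(t)}.$$

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold. Let $q=\max_c\pi_c$, and let $k$ be the number of labels attaining this maximum. Then the following bounds hold.*

| Case | Algorithm 1 has $\overline{\mathcal L}(\pi)$ at most | Every sequence of level-$\beta$ rules has $\underline{\mathcal L}(\pi)$ at least |
|---|---|---|
| (a) $q<\theta$, or $q>\theta$ and $k=1$ | $0$ | $0$ |
| (b) $q=\theta$, $k=1$ | $T$ | $T$ |
| (c) $q>\theta$, $k\ge2$ | $\Gamma q^{r/2}v_k$ | $\min\{1,\frac{C}{2k-2}\}^{1-r}\,\Gamma q^{r/2}v_k$ |
| (d) $q=\theta$, $k\ge2$ | $\max\{DT,\ \Gamma\theta^{r/2}v_k\}$ | $T$ |

*The lower bounds hold even for rules that know $P_X$ and $\pi$. The lower bound in (c) does not require level $\beta$.*

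The bounds coincide in (a) and (b), and in (c) whenever $C\ge2k-2$, which includes every tie of two labels. In the rest of (c), they differ by a factor less than $2$. In (d), their ratio tends to $1$ as $\beta\to0$.

Now let $\mathcal M_N=\inf\sup_{\eta\in\mathcal F}\mathcal E_N(\eta)$, with the infimum over all level-$\beta$ rules, and let
$$V=\sup_{k\ge2}k^{-r/2}v_k.$$

**Corollary 4.3.** *We have $V\le1$, and the supremum is attained at a finite $k_*=k_*(r)$. Under Assumptions 1 and 2, $\mathcal M_N$ is of order $(Np(x))^{-s/(2s+d)}$, and*
$$\limsup_Nm^{r/2}\mathcal M_N\le\max\{DT,\Gamma V\},$$
*a bound that does not depend on $C$. Moreover:*

1. *If $\lambda<1/2$, then for every $C$,*
$$m^{r/2}\mathcal M_N\to\Gamma\,\{\lambda(1-\lambda)\}^{r/2}\max_{t>0}t^r\Phi(z_{1-\beta}-t).$$
2. *If $C=2$ and $\lambda\ge1/2$, then $m^{r/2}\mathcal M_N\to\Gamma\max_{t>0}t^r\Phi(-t)$.*
3. *There is $\lambda_0(\beta,r)<1$ such that $m^{r/2}\mathcal M_N\to\Gamma V$ whenever $\lambda\ge\lambda_0$ and $C\ge2k_*-2$.*
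4. *For every $C$ and $\lambda<1-1/C$, the lower and upper limits of $m^{r/2}\mathcal M_N$ are both $(1+o(1))T$ as $\beta\to0$.*

*Algorithm 1 attains all the upper bounds.*

Under the assumptions of [1], the optimal rate is thus $(Np(x))^{-2/(d+4)}$, with no factor of $C$. Dropping the level requirement cannot improve this rate; see SM, Section C.

Ties of many labels do affect the constant. As $d/s\to\infty$, we have $k_*\to\infty$, and the ratio of the constants in parts 3 and 2 tends to $2$. In this limit, allowing arbitrarily many classes exactly doubles the minimax risk of ordinary classification.

**Remark 4.4.** The condition $C\ge2k-2$ arises because smoothness is imposed on each $\eta_c$ while these functions sum to one. Over the larger class defined by $[\eta_c-\eta_{c'}]_s\le2L$ for all $c,c'$, the constant $\Gamma q^{r/2}v_k$ in (c) is exact for every $k\le C$. See SM, Section D.

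## 5 Related Work

The reject option and its risk go back to Chow [2]. Herbei and Wegkamp [3] proved rates for plug-in rules under the integrated risk. Recent work treats class-conditional error constraints [4] and realizable binary classes [5], also for integrated criteria. The pointwise, test-based formulation comes from [1]. Noskov, Fishkov and Panov [6] extended it to regression and proved finite-sample upper bounds.

Our treatment of two competing actions adapts known Gaussian ideas. The extremal problem (1) and its dual kernel come from optimal recovery and renormalization [7, 8]. Lepski and Tsybakov [9] found exact constants for testing at a point. Armstrong and Kolesár [10] constructed optimal one-sided inference with a worst-case bias correction, and convex optimization of weights is used in [10, 11]. Hirano and Porter [12] developed local minimax regret theory for two treatments. The closest result is that of Yata [13], who found exact minimax regret rules for two actions in Gaussian models with convex centrosymmetric parameter spaces. Ishihara, Sawada and Yata [14] give finite-sample inference for binary outcomes with nonnegative weights.

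Selecting the largest of $k$ normal means from unbiased observations is a classical problem. It was studied by Bechhofer [15], by Somerville [16] under linear loss, and recently by Joo [17] under minimax regret. We make no claim of novelty for that parametric problem. Lemma B.1 supplies the form needed when each mean has an unknown bias. Its proof compares the dispersion of heterogeneous and homogeneous maxima, an idea used for exponential variables in [18]. We know of no earlier explicit minimax constant for pointwise nonparametric classification with three or more competing labels.

## 6 Conclusions

A bias-aware version of NUQ has a valid level at every sample size and attains the minimax rate for every cost and number of classes. It attains the exact local constant except possibly in two cases: a tie located exactly at the rejection threshold, and a tie of more than $C/2+1$ labels. We only bound the constant in those cases. The rule requires knowledge of $s$ and $L$, and its optimality is asymptotic.

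# Supplementary Material

## A Finite-Sample Level

**Proof of Theorem 4.1.** Condition on the first $N_0$ observations and on all covariates. This fixes $S$ and $w$. We may assume that the algorithm reaches the final comparison in step 5. Write
$$\hat\eta_c=\eta_c(x)+b_c+\zeta_c,\qquad |b_c|\le b,\qquad \zeta_c=\sum_iw_i\big(\mathbb 1\{Y_i=c\}-\eta_c(X_i)\big).\tag{3}$$
Take $c\in S$ with $\Delta=\theta-\eta_c(x)\ge0$. Accepting this label requires $\zeta_c\ge\Delta+\tau$. By a union bound over $S$, it suffices to show that this event has probability at most $\beta/j$.

If $\Delta\ge\nu\sqrt{j/\beta}$, this follows from Chebyshev's inequality, since $\tau>0$ and $\operatorname{Var}\zeta_c\le\nu^2/4$.

Otherwise, $|\eta_c(X_i)-\theta|\le\omega$ for all $X_i\in U$. The variance $v^2$ of $\zeta_c$ then satisfies $|v^2/\nu^2-\sigma^2|\le\omega\le\sigma^2/2$, so
$$\sigma\nu/2\le v\le\nu\sqrt{\sigma^2+\omega}.$$
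The Berry–Esseen theorem for independent centered summands [19] bounds the Kolmogorov distance between $\zeta_c/v$ and a standard normal variable by $v^{-3}$ times the sum of the absolute third moments. That sum is at most $\|w\|_\infty v^2$, so the distance is at most $\xi$. Therefore
$$\mathbb P(\zeta_c\ge\tau)\le1-\Phi(\tau/v)+\xi\le\beta/j.\qquad\square$$

## B Upper Bounds

**Proof of the upper bounds in Theorem 4.2.** It suffices to consider any sequence $\eta=\eta^{(N)}\in\mathcal F$ with $\eta(x)\to\pi$, along any subsequence of sample sizes.

**Reduction.** By Chernoff's inequality, there are at least a constant times $N\delta^{d+1}$ pilot points, with probability $1-o(1/N)$. Hoeffding's inequality then gives
$$\max_c|\hat\pi_c-\eta_c(x)|\le\rho$$
with probability $1-o(1/N)$, uniformly over $\mathcal F$. Intersect this event with the event of Lemma B.2 below. That lemma applies because $\hat q\ge1/C$, so $y$ stays in a compact subset of $(0,\infty)$.

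The loss is at most one, so the complement of the intersection contributes $o(m^{-r/2})$. We bound the conditional excess risk, with the conditioning of Section A, along an arbitrary sequence of realizations in the intersection.

The set $S$ contains every maximizer of $\eta_c(x)$, and each of its members is within $4\rho$ of the maximum. Pass to a subsequence on which $S$, the mode and a best label are constant. Call that label $1$. Then $\hat q\to q$, $\pi_c=q$ for all $c\in S$, and $j\le k$.

Put $(l,\varsigma)=(j,\sqrt q)$ in selection mode and $(l,\varsigma)=(1,\sigma)$ in testing mode. Then $y\to\varsigma t_l$. Lemma B.2 and (2) give $\nu\asymp N^{-r/2}$ and
$$\bar a:=\frac{2b}{\varsigma\nu}\to a_l,\qquad m^{r/2}\varsigma\nu\,\sup_t(a_l+t)G_l(t)\to\Gamma\varsigma^rv_l.\tag{4}$$
In particular, $\|w\|_\infty/\nu\to0$. Hence $\omega,\xi\to0$, the algorithm reaches its final comparison, and $\tau/(\sigma\nu)\to z_{1-\beta/j}$. Lindeberg's theorem and Hoeffding's inequality give
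$$(\zeta_c/\nu)_{c\in S}\Rightarrow\mathcal N(0,\,qI-q^2\mathbf 1\mathbf 1^\top),\qquad \mathbb P(|\zeta_c|\ge u\nu)\le2e^{-2u^2}\quad(u\ge0).\tag{5}$$

**Away from the threshold.** If $q<\theta$, rejection is optimal for large $N$. Acceptance requires some $\zeta_c$ to exceed a positive constant, which has probability $o(\nu)$ by (5).

If $q>\theta$, or if the mode is selection, then eventually $\eta_1(x)\ge\theta+\delta$. Rejection requires $\zeta_1<-\delta+2b+\tau$, which again has probability $o(\nu)$. The excess risk is then at most
$$\mathbb E[\eta_1(x)-\eta_{\hat g}(x)]+o(\nu).\tag{6}$$
The expectation vanishes if $j=1$. This proves (a). If $q>\theta$ and $j\ge2$, the mode is selection.

**Selection mode.** For $c\in S$, put
$$\Delta_c=\eta_1(x)-\eta_c(x),\qquad u_c=\frac{\Delta_c+b_1-b_c}{\sqrt q\,\nu}.$$
Then $u_1=0$, the label $\hat g$ maximizes $\zeta_c/(\sqrt q\nu)-u_c$, and $0\le\Delta_c\le\sqrt q\,\nu(\bar a+u_c)$. The expectation in (6) is therefore at most
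$$\sqrt q\,\nu\sum_{c\in S\setminus\{1\}}(\bar a+u_c)\,\mathbb P(\hat g=c).\tag{7}$$

Pass to a subsequence on which each $u_c$ converges in $[-a_j,\infty]$. The summands with $u_c\to\infty$ tend to zero by (5). Let $S'$ be the set of the other labels, including $1$. If $S'=\{1\}$, the whole sum tends to zero.

Otherwise, for $c\in S'$, bound $\mathbb P(\hat g=c)$ by the probability that $c$ is a maximizer within $S'$. By (5), the differences of the variables $\zeta_c/(\sqrt q\nu)$ converge jointly to the differences of independent standard normal variables. Lemma B.1 thus bounds the upper limit of the sum in (7) by
$$\sup_t(a_j+t)G_{|S'|}(t)\le\sup_t(a_j+t)G_j(t).$$
By (4), the normalized excess risk has upper limit at most $\Gamma q^{r/2}v_j\le\Gamma q^{r/2}v_k$. This proves (c) and covers selection mode in (d).

**Testing mode with $q=\theta$ and $k=1$.** Here $S=\{1\}$ and $\zeta_1/(\sigma\nu)\Rightarrow\mathcal N(0,1)$. Pass to a subsequence on which one of the following two cases holds throughout, and on which the variable $u$ defined there converges, possibly to $+\infty$.

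If $\eta_1(x)>\theta$, write $\eta_1(x)-\theta=\sigma\nu(\bar a+u)$. Rejection requires $\zeta_1<\tau-\sigma\nu u$. For a finite limit $u$, the excess risk divided by $\sigma\nu$ has upper limit at most $(a_1+u)G_1(u)$.

If $\eta_1(x)\le\theta$, write $\theta-\eta_1(x)=\sigma\nu u$. Acceptance requires $\zeta_1\ge\tau+\sigma\nu u$. The corresponding bound is $u\Phi(-z_{1-\beta}-u)\le(a_1+u)G_1(u)$.

In either case, if $u\to\infty$, the limit is zero by (5). Now (4) proves (b).

**Testing mode with $q=\theta$ and $k\ge2$.** Put $E=\max_{c\in S}|\zeta_c|$. By (3), rejection implies
$$\eta_1(x)-\theta\le2b+\tau+E,$$
while acceptance implies
$$\theta-\eta_{\hat g}(x)\le E,\qquad\eta_1(x)-\eta_{\hat g}(x)\le2b+2E.$$
So the excess loss never exceeds $2b+\tau+2E$. By (5) and the Gaussian maximal inequality, $\limsup\mathbb E[E]/(\sigma\nu)\le\sqrt{2\log(2j)}$. Since $j\le k\le1/\theta$, relation (4) gives the bound $DT$. This proves (d). $\square$

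### B.1 The Least Favorable Gaps

**Lemma B.1.** *Let $k\ge2$, $u_1=0$ and $u_2,\dots,u_k\in\mathbb R$. Let $I=\arg\max_c(Z_c-u_c)$, and define $t$ by $G_k(t)=\mathbb P(I\ne1)$. Then, for every real $a$,*
$$\sum_{c=2}^k(a+u_c)\,\mathbb P(I=c)\le(a+t)G_k(t).$$

*Proof.* The terms containing $a$ agree, so we must show that $\mathbb Eu_I\le tG_k(t)$. Put
$$M=\max_{c\ge2}(Z_c-u_c),\qquad\tilde M=\max_{c\ge2}Z_c-t.$$
Their distribution functions are $F(y)=\prod_{c\ge2}\Phi(y+u_c)$ and $\tilde F(y)=\Phi(y+t)^{k-1}$. The choice of $t$ means that
$$\int(\tilde F-F)\,\varphi=0.\tag{8}$$
Since $\mathbb EZ_1=0$,
$$\mathbb E(Z_I-u_I)=\mathbb E(M-Z_1)_+=\int(1-F)\,\Phi,$$
$$\mathbb E\big(Z_I-t\mathbb 1\{I\ne1\}\big)\le\mathbb E\max\{Z_1,\tilde M\}=\int(1-\tilde F)\,\Phi.$$
Subtracting gives
$$\mathbb Eu_I-tG_k(t)\le-\int(\tilde F-F)\,\Phi.\tag{9}$$

We next show that $\tilde F-F$ changes sign at most once. Let $\psi=\varphi/\Phi$, a decreasing function. It is concave as a function of $\log\Phi$, because
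$$\frac{d\psi}{d\log\Phi}=-(y+\psi(y)),\qquad\frac{d}{dy}(y+\psi(y))=\operatorname{Var}(Z_1\mid Z_1<y)>0.$$
Define $\vartheta(y)$ by $\Phi(\vartheta(y))^{k-1}=F(y)$. Then $\log\Phi(\vartheta(y))$ is the average of the numbers $\log\Phi(y+u_c)$, $c\ge2$. Differentiation and Jensen's inequality give
$$\psi(\vartheta(y))\,\vartheta'(y)=\frac1{k-1}\sum_{c\ge2}\psi(y+u_c)\le\psi(\vartheta(y)).$$
Thus $y+t-\vartheta(y)$ is nondecreasing. It has the sign of $\tilde F(y)-F(y)$, and by (8) it vanishes at some $y_0$. Using (8) again,
$$\int(\tilde F-F)\,\Phi=\int(\tilde F-F)\Big(\frac1\psi-\frac1{\psi(y_0)}\Big)\varphi\ge0.$$
The last inequality holds because both factors in parentheses are nonpositive to the left of $y_0$ and nonnegative to its right. Together with (9), this proves the lemma. $\square$

### B.2 The Weights

Put $\Delta_y=\Gamma y^rm^{-r/2}$. The following bump is used here and in the lower bounds. Given $f$ admissible in (1) and $L',y>0$, define
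$$\Delta=(L')^{1-r}\Big(\frac{y}{\|f\|_2\sqrt m}\Big)^r,\qquad h=(\Delta/L')^{1/s},\qquad g(u)=\Delta\,f\Big(\frac{u-x}h\Big).\tag{10}$$
A change of variables gives $g(x)=\Delta$, $[g]_s\le L'$ and $m\|g\|_2^2=y^2$.

**Lemma B.2.** *Let Assumption 2 hold. There are events of probability $1-o(1/N)$, depending only on the covariates, on which the weights of step 3 satisfy*
$$y\|w\|_2=(r+o(1))\Delta_y,\qquad 2b(w)=(1-r+o(1))\Delta_y.$$
*The remainders are uniform on these events and for $y$ in a given compact subset of $(0,\infty)$.*

*Proof.* Fix $y$ and $\varepsilon>0$. We show that, with probability $1-o(1/N)$,
$$\min J_y\le(1+\varepsilon)\Delta_y,\qquad\text{and}\qquad y\|w\|_2+2b(w)\ge(1-\varepsilon)\Delta_y\ \text{ for all }w.\tag{11}$$
These inequalities force both conclusions, with remainders $O(\varepsilon)$. Changing $y$ by a factor close to one changes every expression in (11) by a factor close to one. A finite grid therefore gives uniformity in $y$, and we can then let $\varepsilon\to0$ slowly.

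For $h\asymp N^{-1/(2s+d)}$, put $u_i=(X_i-x)/h$ and
$$\mu_N(F)=\frac1{mh^d}\sum_{i>N_0}F(u_i).$$
Here $mh^d\asymp N^r$. For bounded measurable $F$ with compact support, Assumption 2 gives $\mathbb E\mu_N(F)\to\int F$. By Bernstein's inequality, any fixed deviation has probability $O(e^{-cN^r})$ for some $c>0$. All convergence statements below hold in this sense.

*Second inequality.* Take (10) with $L'=2L$. Then $\sum_{i>N_0}g(X_i)^2\to y^2$. For every $w$,
$$\Delta=g(x)\le2b(w)+\|w\|_2\Big(\sum_{i>N_0}g(X_i)^2\Big)^{1/2}.$$
Choosing $\|f\|_2$ close to $A$ proves the claim.

*First inequality.* Take $K$, $B$ and the ball $\mathbb B_R$ from Lemma B.3. Choose $h$ so that
$$\frac{y\|K\|_2}{r\sqrt{mh^d}}=\frac{2LBh^s}{1-r}.$$
Then $h\asymp N^{-1/(2s+d)}$. The common value equals the geometric mean of the two sides with weights $r$ and $1-r$. Since $s(1-r)=rd/2$, this value is
$$(2L)^{1-r}y^rm^{-r/2}\,\frac{B^{1-r}\|K\|_2^r}{r^r(1-r)^{1-r}}.\tag{12}$$
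By Lemma B.3, we can make it at most $(1+\varepsilon/2)\Delta_y$.

Let $\Pi$ be the polynomials of degree at most $\ell$, restricted to $\mathbb B_R$ and extended by zero. Choose $P_N\in\Pi$ such that
$$\mu_N\big((K+P_N)P\big)=P(0)\quad\text{for all }P\in\Pi.$$
The Gram matrix of this linear system converges to an invertible matrix, and $\mu_N(KP)\to\int KP=P(0)$. So $P_N$ exists and tends to zero uniformly. Set
$$w_i=(K+P_N)(u_i)/(mh^d).$$
These weights vanish outside $U$ for large $N$, and $\|w\|_\infty=O(N^{-r})$. They are therefore feasible. Also, $mh^d\|w\|_2^2\to\|K\|_2^2$.

If $[f]_s\le L$, then on $\mathbb B_R$ we can write $f(x+hu)=P(u)+Lh^sF(u)$. Here $P\in\Pi$, $[F]_s\le1$, and all derivatives of $F$ of orders $0,\dots,\ell$ vanish at zero. Such functions $F$ form a precompact subset of $C(\mathbb B_R)$. A finite net gives
$$\sup_F\Big|\mu_N\big((K+P_N)F\big)-\int KF\Big|\to0.$$
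The weights reproduce $P$ exactly, so $b(w)\le Lh^s(B+o(1))$. Thus $J_y(w)$ is at most $1+o(1)$ times (12), which proves the claim. $\square$

The next lemma is a compactly supported form of optimal recovery duality [7, 8].

**Lemma B.3.** *We have $0<A<\infty$. For every $\varepsilon>0$, there are a bounded function $K$ supported on a closed ball $\mathbb B_R$ centered at zero and a number $B>0$ such that*
$$\Big|\int KF-F(0)\Big|\le B\,[F]_s\quad\text{for all }F\in C^\ell(\mathbb B_R),$$
$$B^{1-r}\|K\|_2^r\le(1+\varepsilon)\,r^r(1-r)^{1-r}A^{-r}.$$

*Proof.* Dilating any smooth bump shows that $A<\infty$. Minimize $\|f\|_{L^2(\mathbb B_R)}$ over the convex set of functions on $\mathbb B_R$ with $f(0)=1$ and $[f]_s\le1$.

On any unit ball inside $\mathbb B_R$, such a function is within $1$ of its Taylor polynomial at the center. A bound on its $L^2$ norm therefore bounds its derivatives of orders $0,\dots,\ell$ at that center. By the Arzelà–Ascoli theorem, a minimizer $f_R$ exists. Its norm $A_R$ lies in $(0,A]$. Its derivatives up to order $\ell$ are bounded on $\mathbb B_{R-1}$, uniformly in $R$.

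We claim that $A_R\to A$. Let $\chi$ be smooth and supported in $\mathbb B_{1/2}$, with $0\le\chi\le1$ and $\chi(0)=1$. Put $\chi_R=\chi(\cdot/R)$ and apply Leibniz's rule to $D^\ell(f_R\chi_R)$. The term $\chi_RD^\ell f_R$ has $(s-\ell)$-Hölder constant at most $1+O(R^{-(s-\ell)})$. Every other term has Hölder constant $O(1/R)$. So $f_R\chi_R$, extended by zero, has value $1$ at zero, norm at most $A_R$ and seminorm at most $1+o(1)$. Mollifying, renormalizing at zero and dilating by a factor $1+o(1)$ gives $A\le(1+o(1))A_R$, as claimed.

Optimality of $f_R$ gives $\int f_Rf\ge A_R^2$ for every feasible $f$. Taking $f=1$ shows that
$$\gamma:=A_R^2\Big/\int f_R\in(0,1].$$
Put $K=f_R/\int f_R$, so that $\|K\|_2=\gamma/A_R$. Taking $f=1\pm(F-F(0))$ with $[F]_s\le1$ gives the first inequality, with $B=1-\gamma$. We have $B>0$, since a bounded kernel cannot reproduce $F(0)$ for all smooth $F$. Finally,
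$$B^{1-r}\|K\|_2^r=(1-\gamma)^{1-r}\gamma^rA_R^{-r}\le(1-r)^{1-r}r^rA_R^{-r}.$$
It remains to take $R$ large. $\square$

## C Lower Bounds

We use a standard likelihood expansion. Suppose that label distributions $\eta^0,\eta^1,\dots$ satisfy $\eta^i_c=\eta^0_c(1+\gamma^i_c)$, where $\|\gamma^i\|_\infty\to0$ and
$$N\,\mathbb E_0[\gamma^i_Y(X)\gamma^l_Y(X)]\to\Sigma_{il}.$$
Then their sample likelihood ratios $\Lambda_i$ satisfy, under $\eta^0$,
$$(\log\Lambda_i)_i\Rightarrow\mathcal N\big(-\tfrac12(\Sigma_{ii})_i,\ \Sigma\big).\tag{13}$$
This follows from $\mathbb E_0\gamma^i_Y(X)=0$, the expansion $\log(1+\gamma)=\gamma-(1+o(1))\gamma^2/2$, Lindeberg's theorem and the law of large numbers. The ratios are uniformly integrable, because $\mathbb E_0\Lambda_i^2=(1+\mathbb E_0[\gamma^i_Y(X)^2])^N$ is bounded.

**Proof of the lower bounds in Theorem 4.2.** Fix $t>0$ and a function $f$ admissible in (1). By Assumption 2, the bump (10) satisfies $N\int g^2\,dP_X\to y^2$.

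**Case (b).** Let $\pi_1=\theta$. Take (10) with $L'=2L$ and $y=\sigma t$, and define
$$\eta_1^0=\theta-\Delta^2+\frac{\Delta-g}2,\qquad\eta^1_1=\eta^0_1+g,\qquad\eta^i_c=(1-\eta^i_1)\frac{\pi_c}\lambda\quad(c\ge2).$$
Since $\pi_c\le\lambda$ for $c\ge2$, both distributions belong to $\mathcal F$ for large $N$. Their values at $x$ tend to $\pi$. The distribution $\eta^0$ satisfies the null hypothesis. Under $\eta^1$, rejection has excess loss $\Delta-\Delta^2$.

Relation (13) holds with variance
$$\lim N\int\frac{g^2}{\eta^0_1(1-\eta^0_1)}\,dP_X=t^2.$$
Put $c_0=\exp(tz_{1-\beta}-t^2/2)$. Every level-$\beta$ rule satisfies
$$\mathbb P_1(\hat\alpha=0)\le c_0\beta+\mathbb E_0(\Lambda_1-c_0)_+\to\Phi(t-z_{1-\beta}).$$
Hence $\mathcal E_N(\eta^1)\ge(1-o(1))\Delta G_1(t)$. Taking $t=t_1$ and letting $\|f\|_2\to A$ gives $\underline{\mathcal L}(\pi)\ge T$.

For a rule with no level restriction, use $\eta^0_1=\theta-g/2$ and $\eta^1_1=\theta+g/2$ instead. A wrong decision about rejection costs at least $\Delta/2$. The two error probabilities sum to at least $\mathbb E_0\min\{1,\Lambda_1\}\to2\Phi(-t/2)$. Thus no rule improves on the order $m^{-r/2}$.

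**Case (c).** Let the tied labels be $1,\dots,k$. Take (10) with
$$L'=L\min\Big\{2,\frac C{k-1}\Big\},\qquad y=\sqrt q\,t.$$
Put $\alpha=L/L'$ and $\pi'_c=(1-\sqrt\Delta)\pi_c+\sqrt\Delta/C$. For $i=1,\dots,k$, define
$$\eta^i_c=\begin{cases}\pi'_c+(\mathbb 1\{c=i\}-1+\alpha)\,g,&c\le k,\\[4pt]\pi'_c+\dfrac{k-1-k\alpha}{C-k}\,g,&c>k.\end{cases}$$
If $C=k$, the second line is absent and $k-1-k\alpha=0$. The coordinates sum to one, and they are positive for large $N$. Their seminorms are at most $L$, because
$$\alpha L'=L,\qquad0\le(1-\alpha)L'\le L,\qquad0\le(k-1-k\alpha)L'\le(C-k)L.$$
Thus $\eta^i\in\mathcal F$ and $\eta^i(x)\to\pi$.

Under $\eta^i$, predicting another label in $\{1,\dots,k\}$ has excess loss $\Delta$. Rejecting, or predicting a label $c>k$, has excess loss bounded away from zero.

Let $\eta^0$ be the average of $\eta^1,\dots,\eta^k$. Then $\eta^i_c-\eta^0_c=(\mathbb 1\{c=i\}-1/k)g$ for $c\le k$, and the difference is zero for $c>k$. So (13) holds with $\Sigma=t^2(I-\mathbf 1\mathbf 1^\top/k)$. Write $\bar Z=k^{-1}\sum_{i\le k}Z_i$. Every rule satisfies
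$$\frac1k\sum_{i=1}^k\mathbb P_i(\hat\alpha=0,\hat g=i)\le\frac1k\mathbb E_0\max_i\Lambda_i\to\frac1k\mathbb E\max_ie^{t(Z_i-\bar Z)-t^2(1-1/k)/2}.$$
By symmetry and a Gaussian change of measure, the limit equals
$$\mathbb P\Big(Z_1+t>\max_{2\le c\le k}Z_c\Big)=1-G_k(t).$$
Hence $\max_i\mathcal E_N(\eta^i)\ge(1-o(1))\Delta G_k(t)$. Taking $t=t_k$ and letting $\|f\|_2\to A$ gives the lower bound $(L')^{1-r}A^{-r}q^{r/2}v_k$, which is the stated one.

**Case (d).** Here $\theta=q\ge1/C$, and equality was excluded in Section 2.1. Hence $\lambda/(C-1)<\theta$. Order the labels so that $\pi_1=\theta$. For every $\varepsilon\in(0,1)$, the vector
$$(1-\varepsilon)\pi+\varepsilon\Big(\theta,\frac\lambda{C-1},\dots,\frac\lambda{C-1}\Big)$$
belongs to case (b). Every neighborhood of $\pi$ contains a neighborhood of such a vector, so $\underline{\mathcal L}(\pi)\ge T$. $\square$

## D Global Risk

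**Proof of Corollary 4.3.** For $k\ge2$ and $t>0$, Markov's inequality gives
$$tG_k(t)\le\mathbb E\Big(\max_{c\le k}Z_c-Z_1\Big)\le\sqrt{2\log k}.$$
Since $G_k(t)\le G_k(0)=1-1/k$, it follows that
$$k^{-r/2}v_k\le\Big(\frac{2\log k}k\Big)^{r/2}\Big(1-\frac1k\Big)^{1-r}.\tag{14}$$
The right side is at most one and tends to zero as $k\to\infty$. This proves the claims about $V$.

By compactness of the simplex, the upper limit of the normalized worst-case risk of Algorithm 1 is at most $\sup_\pi\overline{\mathcal L}(\pi)$. Conversely, each lower bound in Theorem 4.2 also bounds $\liminf m^{r/2}\mathcal M_N$ from below.

With $z=z_{1-\beta}$, we have
$$(a_1+z-\sqrt z)\,\Phi(\sqrt z)\le\sup_t(a_1+t)G_1(t)\le a_1+z+1.$$
Thus $D\ge1$. Since $z_{1-\beta\theta}/z\to1$, we also have $D\to1$ as $\beta\to0$.

The general upper bound now follows from $q\le1/k$. For the matching order, case (b) occurs if $\lambda<1-1/C$, and case (c) with $k=2$ occurs if $\lambda>1-1/C$. The four parts follow.

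1. If $\lambda<1/2$, a tie has $q\le1/2<\theta$. So only (a) and (b) occur.
2. If $C=2$ and $\lambda>1/2$, only (a) and (c) occur, the latter with $k=2$ and $q=1/2$. Use $G_2(t)=\Phi(-t/\sqrt2)$. The cost $\lambda=1/2$ is equivalent by Section 2.1.
3. As $\lambda\to1$, we have $DT/\Gamma=O(\theta^{r/2}\sqrt{\log(1/\theta)})\to0$. Choose $\lambda_0$ so that $DT\le\Gamma V$ and $\theta<1/k_*$ for all $\lambda\ge\lambda_0$. The uniform distribution on $k_*$ labels gives the matching lower bound.
4. As $\beta\to0$, we have $D\to1$ and $T\to\infty$, while $\Gamma V$ is fixed. $\square$

**The limit $d/s\to\infty$.** Here $r\to0$. For fixed $k\ge2$, inequality (14) and the bound $v_k\ge t^rG_k(t)$ for small $t$ give $k^{-r/2}v_k\to1-1/k$. Hence $V\to1$ and $k_*\to\infty$, whereas the binary factor $2^{-r/2}v_2$ tends to $1/2$.

**Proof of Remark 4.4.** Since $\eta_c-1/C=C^{-1}\sum_{c'}(\eta_c-\eta_{c'})$, the larger class satisfies $[\eta_c]_s\le2L$. Run Algorithm 1 with $\kappa$ computed for $2L$ and with $2b$ in place of $b$ in step 5. The proof of the level then applies with $|b_c|\le2b$.

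In case (c), rejection still has probability $o(\nu)$. The bound (7) uses only $|b_1-b_c|\le2b$, which still holds. So the upper bound is unchanged.

For the lower bound, take $L'=2L$ and $\alpha=1-1/k$ in the construction of case (c). The coordinates $c>k$ are then constant, and every pairwise difference has seminorm at most $2L$. The same likelihood calculation gives $\Gamma q^{r/2}v_k$. $\square$
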